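\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\inr}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Psc}{P^{\mathrm{sc}}}
\newcommand{\Pmg}{P^{\mathrm{mg}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}

\title{Optimal Screening of the Sinkhorn Problem\\ for Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Screening replaces an $n\times m$ regularized optimal transport problem by one with $n_b+m_b$ dual variables. We determine the accuracy that can be guaranteed when this reduction is decided from the row and column sums of the Gibbs kernel, as in the \textsc{Screenkhorn} algorithm of Alaya, B\'erar, Gasso and Rakotomamonjy. Let $s=1-n_b/n$, $t=1-m_b/m$, and let $D$ be the range of the cost divided by the regularization parameter. We give a rule with $\ell_1$ marginal violation at most $(s+t)\min(4,D^2)$ and dual gap at most $(s+t)\min(4D,D^4/2)$, for all marginals, costs and budgets. Both bounds are optimal up to absolute constants among such rules, even randomized ones. The earlier bound grows polynomially with the dimension and exponentially with $D$. For \textsc{Screenkhorn} itself we correct that bound and find the exact order of the worst-case violation for uniform marginals. Finally, a random pairing rule goes below the static limit after $\bigO(1+D^2)$ Sinkhorn iterations when the marginals are uniform and the iterates are diffuse.
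\end{abstract}

\section{Introduction}

Optimal transport (OT) compares probability measures through the cost of moving one onto the other. In machine learning it is usually computed with an entropic penalty~\cite{cuturi}, which turns it into a matrix scaling problem solved by Sinkhorn's algorithm~\cite{sinkhorn}. Each iteration reads the whole $n\times m$ Gibbs kernel. The number of iterations has been studied closely~\cite{franklin,awr,dgk}, with recent progress in~\cite{he,peyre,wang}.

Other works shrink the problem before solving it, by low-rank approximation~\cite{nys}, sparsification~\cite{spar}, or geometric coarsening~\cite{schmitzer,beugnot}. Alaya et al.~\cite{alaya} adapted the screening tests of sparse learning~\cite{ghaoui}. Their \textsc{Screenkhorn} algorithm uses only the marginals and the row and column sums of the kernel to select a budget of $n_b+m_b$ dual variables, and it freezes the others. Screening was later applied to the primal entries of unbalanced OT~\cite{su}, which is a different problem.

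To our knowledge, Propositions~2 and~3 of~\cite{alaya} remain the only guarantees for screening dual variables under a budget. For uniform marginals, $n=m$ and a fixed screened fraction, their bound on the marginal violation has order $n^{3/4}$. It is also exponential in the ratio of cost to regularization, and failures at small regularization are reported in~\cite{spar}. This leaves open what accuracy a given budget can buy.

We answer this question up to absolute constants. With $s,t,D$ as in the abstract, our contributions are as follows.
\begin{itemize}
\item We merge the screened points instead of freezing them. The reduced problem is an ordinary $n_b\times m_b$ Sinkhorn problem. Its marginal violation is $\bigO((s+t)(1\wedge D^2))$ and its dual gap is $\bigO((s+t)(D\wedge D^4))$. Neither bound involves the dimension, the smallest mass or $e^D$ (Theorem~\ref{thm:upper}).
\item We prove matching lower bounds for every randomized rule based on row and column sums, whichever solver is applied afterwards (Theorem~\ref{thm:lower}).
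\item We give two-sided estimates for the unmodified \textsc{Screenkhorn} algorithm, and the order of its worst-case violation at every budget for uniform marginals (Theorem~\ref{thm:sk}). We also show that \cite[Proposition~2]{alaya} does not hold as stated.
\item We show that random pairing after a warm start keeps the factor $s+t$ while reducing the error at a rate polynomial in $D$, under a condition that can be checked (Theorem~\ref{thm:pair}).
\end{itemize}

Several ingredients are classical. Merging nodes of a transport problem is studied in~\cite{zipkin} and used in multiscale solvers~\cite{schmitzer}. Pairing strongly coupled unknowns comes from aggregation multigrid~\cite{notay}. We use Birkhoff's contraction theorem~\cite{birkhoff}, as in~\cite{franklin}, and the convergence argument of~\cite{awr,dgk}. The new content is the dependence of the errors on the budget, and its optimality.

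Section~\ref{sec:ot} recalls regularized OT. Section~\ref{sec:screen} describes the screening rules and Section~\ref{sec:theory} states the guarantees. Section~\ref{sec:toy} works out a toy problem. All proofs are in the supplementary material.

\emph{Notation.} For a matrix $P$, the vectors $r(P)$ and $c(P)$ hold its row and column sums, and $\norm{P}_1=\sum_{ij}|P_{ij}|$. We write $\Delta(w)$ for the diagonal matrix with diagonal $w$, and $\osc(w)=\max w-\min w$. For index sets, $w(A)=\sum_{i\in A}w_i$ and $P(A\times A')=\sum_{i\in A,j\in A'}P_{ij}$. The division $\oslash$, exponentials, logarithms and inequalities act entrywise. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $\lesssim$, $\gtrsim$ hide absolute constants only.

\section{Regularized discrete OT}\label{sec:ot}

Let $n,m\ge2$, let $\mu\in\R^n$ and $\nu\in\R^m$ be positive probability vectors, and let $C\in\R_+^{n\times m}$ be a cost matrix.

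\paragraph{Sinkhorn divergence.} For $\eta>0$, set
\[
\mathcal S_\eta(\mu,\nu)=\min\Big\{\inr{C,P}+\eta\sum_{ij}P_{ij}\log P_{ij}:\ P\ge0,\ r(P)=\mu,\ c(P)=\nu\Big\}.
\]
The Gibbs kernel is $K=e^{-C/\eta}$. Throughout, $D>0$ is any number with $\max C-\min C\le\eta D$. For instance, $D=\norm{C}_\infty/\eta$ is allowed when $C\neq0$.

\paragraph{Dual of Sinkhorn divergence.} With $B(u,v)=\Delta(e^u)K\Delta(e^v)$, the dual problem minimizes
\[
\Psi(u,v)=\norm{B(u,v)}_1-\inr{u,\mu}-\inr{v,\nu}.
\]
Fix a minimizer $(u^\star,v^\star)$. The optimal plan is $P^\star=B(u^\star,v^\star)$, and $\mathcal S_\eta=\eta(1-\Psi(u^\star,v^\star))$. We measure the quality of $P=B(u,v)$ by its \emph{marginal violation} and its \emph{dual gap},
\[
V(P)=\norm{r(P)-\mu}_1+\norm{c(P)-\nu}_1,\qquad G(P)=\Psi(u,v)-\Psi(u^\star,v^\star).
\]
Thus $\eta(1-\Psi(u,v))$ underestimates $\mathcal S_\eta$ by exactly $\eta G(P)$. We call $f=u-u^\star$ and $g=v-v^\star$ the \emph{errors} of $(u,v)$. With $\phi(x)=e^x-1-x$,
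\begin{equation}\label{eq:gap}
G(P)=\norm{P}_1-1-\inr{f,\mu}-\inr{g,\nu}=\sum_{ij}P^\star_{ij}\,\phi(f_i+g_j).
\end{equation}
If $\norm{P}_1=1$, then $G(P)$ is the Kullback--Leibler divergence $\KL(P^\star\|P)$.

\section{Screened dual of Sinkhorn divergence}\label{sec:screen}

Fix budgets $1\le n_b\le n$ and $1\le m_b\le m$. The screened fractions are
\[
s=1-n_b/n,\qquad t=1-m_b/m.
\]

\paragraph{Motivation.} We first recall \textsc{Screenkhorn}~\cite{alaya}. Let $\xi$ be the $n_b$-th largest entry of $\mu\oslash r(K)$, and $\zeta$ the $m_b$-th largest entry of $\nu\oslash c(K)$. Put $\varepsilon=(\xi\zeta)^{1/4}$ and $\kappa=(\zeta/\xi)^{1/2}$. The output is $\Psc=B(u,v)$, where $(u,v)$ solves
\begin{equation}\label{eq:sk}
\min\big\{\norm{B(u,v)}_1-\kappa\inr{u,\mu}-\kappa^{-1}\inr{v,\nu}:\ e^u\ge\varepsilon/\kappa,\ e^v\ge\varepsilon\kappa\big\}.
\end{equation}
The next lemma records the optimality conditions. Its last assertion is the screening test of \cite[Lemma~1]{alaya}, with the equality case included.

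\begin{lemma}\label{lem:kkt}
Let $Q=\varepsilon^2K$. Then $\Psc$ is the unique matrix $P=\Delta(x)Q\Delta(y)$ with $x,y\ge1$ such that
\[
r_i(P)\ge\kappa\mu_i\ \text{ with equality if }x_i>1,\qquad
c_j(P)\ge\nu_j/\kappa\ \text{ with equality if }y_j>1.
\]
Moreover, $x_i=1$ if $\mu_i/r_i(K)\le\xi$, and $y_j=1$ if $\nu_j/c_j(K)\le\zeta$.
\end{lemma}

So \textsc{Screenkhorn} can add mass to $Q$ but cannot remove any. We will see that its violation is, up to a constant factor, its excess of total mass over one. This suggests screening in a way that conserves mass.

\paragraph{Static screening rules.} A \emph{screening with budget $(n_b,m_b)$} consists of a partition $\mathcal A$ of the rows into $n_b$ groups, a partition $\mathcal A'$ of the columns into $m_b$ groups, and a reference point $(u^0,v^0)$. Its search space is
\[
\mathcal L=\{(u,v):\ u-u^0\text{ is constant on each }A\in\mathcal A,\ \ v-v^0\text{ is constant on each }A'\in\mathcal A'\}.
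\]
A \emph{static rule} chooses a screening, possibly at random, from the budgets and
\[
D,\quad \mu,\quad \nu,\quad r(K),\quad c(K),\quad K\nu,\quad K^\top\mu.
\]
It may then return any point of $\mathcal L$, chosen with full knowledge of $K$. By Lemma~\ref{lem:kkt}, \textsc{Screenkhorn} is a static rule: it assigns a common value to $n-n_b+1$ coordinates of $u$ known in advance, and likewise for $v$.

\paragraph{Merging with a fixed budget of points.} Given a screening, define
\begin{equation}\label{eq:merged}
\bar K_{AA'}=\sum_{i\in A,\,j\in A'}e^{u_i^0}K_{ij}e^{v_j^0},\qquad \bar\mu_A=\mu(A),\qquad \bar\nu_{A'}=\nu(A').
\end{equation}
Write $u_i=u_i^0+\bar u_A$ for $i\in A$ and $v_j=v_j^0+\bar v_{A'}$ for $j\in A'$. Up to an additive constant, $\Psi(u,v)$ is then the dual objective of the $n_b\times m_b$ problem $(\bar K,\bar\mu,\bar\nu)$ at $(\bar u,\bar v)$. The \emph{merged solution} $\Pmg$ is $B(u,v)$ at a minimizer of $\Psi$ on $\mathcal L$. It gives every group its correct mass. In particular $\norm{\Pmg}_1=1$, and the marginals are exact on singleton groups.

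The following lemma localizes the error to the groups. Let $\psi(x)=\phi(-|x|)$, which grows only linearly.

\begin{lemma}\label{lem:merge}
Let $f,g$ be the errors of $(u^0,v^0)$. Let $S$ and $S'$ be the unions of the row groups and of the column groups that are not singletons. Then
\begin{align}
G(\Pmg)&\le 2\sum_{A\in\mathcal A}\sum_{i\in A}\mu_i\,\psi\big(f_i-\max_A f\big)
+2\sum_{A'\in\mathcal A'}\sum_{j\in A'}\nu_j\,\psi\big(g_j-\max_{A'}g\big),\label{eq:local}\\
V(\Pmg)&\le2\sqrt{(\mu(S)+\nu(S'))\,G(\Pmg)}.\label{eq:VG}
\end{align}
\end{lemma}

Our static rule is the following.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1: merged screening.}

\smallskip
\textbf{Step 1: screening.} Set $u^0=\log(\mu\oslash K\nu)$ and $v^0=\log(\nu\oslash K^\top\mu)$. Put the $n-n_b+1$ rows with smallest $\mu_i$ in one group, and the $m-m_b+1$ columns with smallest $\nu_j$ in one group. All other groups are singletons.

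\smallskip
\textbf{Step 2: reduced problem.} Solve the Sinkhorn problem~\eqref{eq:merged} and return $\Pmg$.
\end{minipage}}
\end{center}

Step~1 and the formation of $\bar K$ take $\bigO(nm)$ operations. Each Sinkhorn iteration in Step~2 takes $\bigO(n_bm_b)$, and no box constraints are needed. As in~\cite{alaya}, the guarantees concern the exact solution of the reduced problem.

\paragraph{Random pairing after a warm start.} Start from $v=\log\nu$ and normalize rows and columns alternately, rows first. Call the resulting matrices $P_1,P_2,\dots$. For $T\ge1$, let $P'=P_{2T-1}$ and $P''=P_{2T}$, so that $r(P')=\mu$ and $c(P'')=\nu$.

A \emph{row draw} samples a column $j$ from $c(P')$, and then two independent rows $i,i'$ from $P'_{\cdot j}/c_j(P')$. A \emph{column draw} is defined symmetrically from $P''$. The probabilities that the two sampled indices coincide are
\[
\chi_\mu=\sum_{ij}\frac{(P'_{ij})^2}{c_j(P')}<1,\qquad
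\chi_\nu=\sum_{ij}\frac{(P''_{ij})^2}{r_i(P'')}<1.
\]
Define the effective screened fraction
\begin{equation}\label{eq:sigma}
\sigma=\frac{(n-n_b)\norm{\mu}_\infty}{1-\chi_\mu}+\frac{(m-m_b)\norm{\nu}_\infty}{1-\chi_\nu}.
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 2: random pairing.}

\smallskip
\textbf{Step 1: screening.} Let $(u^0,v^0)$ be the dual iterate giving $P''$. If $\sigma>1/8$, use the groups of Algorithm~1. Otherwise, make independent row draws, accepting $\{i,i'\}$ as a group when $i\ne i'$ and neither row is already paired. Stop at $n-n_b$ pairs and leave the other rows as singletons. Form $m-m_b$ column pairs in the same way.

\smallskip
\textbf{Step 2: reduced problem.} Solve the Sinkhorn problem~\eqref{eq:merged} and return $\Pmg$.
\end{minipage}}
\end{center}

\section{Theoretical analysis and guarantees}\label{sec:theory}

Our point of comparison is \cite[Proposition~2]{alaya}, which asserts that
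\begin{equation}\label{eq:old}
\norm{r(\Psc)-\mu}_1^2=\bigO\Big(n_bc_\kappa+(n-n_b)\Big[\frac{\norm{C}_\infty}{\eta}
+\frac{m_b}{\sqrt{nmc_{\mu\nu}}K_{\min}^{3/2}}+\frac{m-m_b}{\sqrt{nm}K_{\min}}
+\log\frac{\sqrt{nm}}{m_bc_{\mu\nu}^{5/2}}\Big]\Big),
\end{equation}
and symmetrically for columns. Here $c_\kappa=\kappa-1-\log\kappa$, while $c_{\mu\nu}$ and $K_{\min}$ are the smallest mass and the smallest kernel entry over the retained indices. Our main result consists of the next two theorems.

\begin{theorem}\label{thm:upper}
For all marginals, costs and budgets, the output of Algorithm~1 satisfies
\[
\norm{r(\Pmg)-\mu}_1\le s\,(4\wedge D^2),\qquad
\norm{c(\Pmg)-\nu}_1\le t\,(4\wedge D^2),
\]
and
\[
\tfrac12\norm{\Pmg-P^\star}_1^2\le G(\Pmg)\le(s+t)\Big(4D\wedge\frac{D^4}{2}\Big).
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $n,m$ be multiples of $4$, and let $D>0$ and the budgets be arbitrary. For every randomized static rule there is an instance with uniform marginals and $\norm{C}_\infty/\eta=D$ on which
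\[
\E\inf_{(u,v)\in\mathcal L}V(B(u,v))\gtrsim(s+t)(1\wedge D^2),\qquad
\E\inf_{(u,v)\in\mathcal L}G(B(u,v))\gtrsim(s+t)(D\wedge D^4).
\]
\end{theorem}

Algorithm~1 is therefore minimax optimal among static rules, up to absolute constants, for both errors at once and for all budgets and regularizations. Theorem~\ref{thm:lower} restricts only the information used to choose $\mathcal L$. It makes no claim about the running time of general OT solvers.

We next turn to \textsc{Screenkhorn} as it stands. The matrix $Q=\varepsilon^2K$ and the deficits
\[
d_\mu=\sum_i(\kappa\mu_i-r_i(Q))_+,\qquad d_\nu=\sum_j(\nu_j/\kappa-c_j(Q))_+
\]
are known before any optimization.

\begin{theorem}\label{thm:sk}
Let $M=\norm{\Psc}_1$.
\begin{enumerate}
\item[(i)] On every instance, $M\ge\kappa\vee\kappa^{-1}$ and
\[
2(M-1)\le V(\Psc)\le4(M-1),\qquad M-1-\log M\le G(\Psc)\le(3+8D)(M-1).
\]
\item[(ii)] On every instance,
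\[
\norm{Q}_1+(d_\mu\vee d_\nu)\le M\le\norm{Q}_1+d_\mu+d_\nu
\le\kappa+\frac1\kappa+\frac{st\,e^D}{\sqrt{(1-s)(1-t)}}.
\]
\item[(iii)] Let $\mu,\nu$ be uniform. Put $\Lambda=e^D-1$, $\theta=(s+\frac1n)\wedge(t+\frac1m)$ and
\[
W=\max\Big\{\sqrt{1+(s\vee t)\Lambda},\ \sqrt{\frac{1+\Lambda}{1+\theta\Lambda}},\ 1+st\Lambda\Big\}-1.
\]
Then $W\gtrsim1\wedge D$ and $2W\le\sup_C V(\Psc)\lesssim W$, where the supremum is over costs of range at most $\eta D$.
\end{enumerate}
\end{theorem}

For uniform marginals and fixed $D$, this replaces the order $n^{3/4}$ in~\eqref{eq:old} by a constant. It also shows that the algorithm has to change to reach Theorem~\ref{thm:upper}. For $D\le1$, the worst-case violation of \textsc{Screenkhorn} has order $D$ at every budget, whereas the optimum is $(s+t)D^2$. For fixed $s,t>0$ and large $D$ it has order $st\,e^D$, whereas the optimum is $s+t$.

Part~(i) also gives $G(\Psc)\le(\frac32+4D)V(\Psc)$. The corresponding estimate in \cite[Proposition~3]{alaya} concerns the modified objective of~\eqref{eq:sk}, which equals $\Psi$ when $\kappa=1$. It contains logarithms of the dimensions and of the smallest mass, and an additive term depending on $\kappa$.

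Our last result uses more information than a static rule has.

\begin{theorem}\label{thm:pair}
Let $\rho_T=V(P_{2T-1})$, and let $\sigma$ be as in~\eqref{eq:sigma}. On every instance, the output of Algorithm~2 satisfies
\[
\E\,G(\Pmg)\le8\sigma D\rho_T\le\frac{8\sigma D^2}{T},\qquad
\E\,V(\Pmg)\le8\sigma\sqrt{D\rho_T}\le\frac{8\sigma D}{\sqrt T}.
\]
The expected number of draws is at most $(n+m)/4$.
\end{theorem}

Suppose that the marginals are uniform and that the iterates are \emph{diffuse}, meaning $\chi_\mu,\chi_\nu\le\frac12$. This holds if no entry of $P'$ or $P''$ exceeds half of its row sum or half of its column sum. Then $\sigma\le2(s+t)$, so $\lceil256D^2/\delta^2\rceil$ iterations give expected violation at most $\delta(s+t)$, however small $s+t$ is. To certify the same accuracy, the usual bound $\rho_T\le D/T$ needs $D/(\delta(s+t))$ iterations. The gain is thus for small screened fractions. Combining Lemma~\ref{lem:merge} with Birkhoff's contraction also keeps the factor $s+t$, but requires a number of iterations exponential in $D$.

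\section{Analysis of a toy problem}\label{sec:toy}

The following computations are exact. Take $\mu=\nu=(\frac12,\frac12)$ and
\[
K=\begin{pmatrix}1&\delta\\ \delta&\delta\end{pmatrix},\qquad 0<\delta<1.
\]
For equal budgets, symmetry gives $\kappa=1$ and hence $c_\kappa=0$.

\paragraph{Full budget.} Let $n_b=m_b=2$ and $\delta=1/5$. The vectors $x=y=(1,2)$ satisfy the conditions of Lemma~\ref{lem:kkt}, with
\[
Q=\frac1{12}\begin{pmatrix}5&1\\1&1\end{pmatrix},\qquad
\Psc=\frac1{12}\begin{pmatrix}5&2\\2&4\end{pmatrix}.
\]
The row violation is $1/12$, while the right side of~\eqref{eq:old} is zero. The proof in~\cite{alaya} uses $r_i(\Psc)=\kappa\mu_i$ for all retained rows, which can fail when a retained variable sits at its lower bound. Algorithm~1 returns $P^\star$ here.

\paragraph{Reduced budget.} Let $n_b=m_b=1$. Then $\Psc=Q=K/(4\delta)$ and the row violation is $(1-\delta)/(4\delta)$. As $\delta\to0$, the left side of~\eqref{eq:old} has order $\delta^{-2}$ and the right side has order $\delta^{-3/2}$. So~\eqref{eq:old} also fails below full budget. For $\delta=1/5$ the row violation of \textsc{Screenkhorn} is $1$. Algorithm~1 returns $\frac1{20}\left(\begin{smallmatrix}5&3\\3&9\end{smallmatrix}\right)$, whose row violation is $1/5$.

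\section{Conclusion}

The optimal errors of static screening have orders $(s+t)(1\wedge D^2)$ for the marginals and $(s+t)(D\wedge D^4)$ for the dual objective. Both are attained by merging the screened points and solving a smaller Sinkhorn problem. Thresholding as in \textsc{Screenkhorn} is biased even at full budget and can incur an error exponential in $D$. A warm start followed by random pairing improves on the static limit for uniform marginals and diffuse iterates. We do not know whether the dependence on $T$, $\chi_\mu$ and $\chi_\nu$ in Theorem~\ref{thm:pair} is optimal.

\begin{thebibliography}{99}
\bibitem{alaya} M. Z. Alaya, M. B\'erar, G. Gasso and A. Rakotomamonjy. Screening Sinkhorn algorithm for regularized optimal transport. \emph{NeurIPS}, 2019. arXiv:1906.08540.
\bibitem{nys} J. Altschuler, F. Bach, A. Rudi and J. Niles-Weed. Massively scalable Sinkhorn distances via the Nystr\"om method. \emph{NeurIPS}, 2019.
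\bibitem{awr} J. Altschuler, J. Weed and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. \emph{NeurIPS}, 2017.
\bibitem{beugnot} G. Beugnot, A. Genevay, K. Greenewald and J. Solomon. Improving approximate optimal transport distances using quantization. arXiv:2102.12731, 2021.
\bibitem{birkhoff} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{cuturi} M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. \emph{NeurIPS}, 2013.
\bibitem{dgk} P. Dvurechensky, A. Gasnikov and A. Kroshnin. Computational optimal transport: complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. \emph{ICML}, 2018.
\bibitem{ghaoui} L. El Ghaoui, V. Viallon and T. Rabbani. Safe feature elimination in sparse supervised learning. Preprint, 2010.
\bibitem{franklin} J. Franklin and J. Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra Appl.} 114/115, 1989.
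\bibitem{he} K. He. Dimension-free Sinkhorn for optimal transport: bypassing extremal costs. arXiv:2604.03787, 2026.
\bibitem{spar} M. Li, J. Yu, T. Li and C. Meng. Importance sparsification for Sinkhorn algorithm. arXiv:2306.06581, 2023.
\bibitem{notay} Y. Notay. An aggregation-based algebraic multigrid method. \emph{Electron. Trans. Numer. Anal.} 37, 2010.
\bibitem{peyre} G. Peyr\'e. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
\bibitem{schmitzer} B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. \emph{SIAM J. Sci. Comput.} 41, 2019.
\bibitem{sinkhorn} R. Sinkhorn. Diagonal equivalence to matrices with prescribed row and column sums. \emph{Amer. Math. Monthly} 74, 1967.
\bibitem{su} X. Su, Z. Fang and H. Kasai. Safe screening for unbalanced optimal transport. arXiv:2307.00247, 2023.
\bibitem{wang} G. Wang. Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis. arXiv:2606.28973, 2026.
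\bibitem{zipkin} P. H. Zipkin. Bounds for aggregating nodes in network problems. \emph{Math. Programming} 19, 1980.
\end{thebibliography}

\newpage
\section{Supplementary material}

\subsection{Standard facts}

Put $L=e^D$ and $\Lambda=L-1$. Multiplying $K$ by a positive constant changes none of $P^\star$, $Q$, $\kappa$, $\Psc$, $\Pmg$ and $P_l$. We therefore assume $1\le K_{ij}\le L$.

Let $\Gamma=\max\log\frac{K_{ij}K_{kl}}{K_{il}K_{kj}}$, so that $\Gamma\le2D$. For positive vectors $b,b'$, expanding the products gives $(Kb)_i(Kb')_k\le e^\Gamma(Kb')_i(Kb)_k$. Birkhoff's theorem~\cite{birkhoff} states that $\osc\log(Kb\oslash Kb')\le\tanh(\Gamma/4)\osc\log(b\oslash b')$. Hence
\begin{equation}\label{eq:birk}
\osc\log(Kb\oslash Kb')\le 2D\wedge\big(\tanh(D/2)\,\osc\log(b\oslash b')\big),
\end{equation}
and the same holds for $K^\top$.

For probability vectors $p,q$ we have Pinsker's inequality $\norm{p-q}_1^2\le2\KL(p\|q)$, and $\inr{w,p-q}\le\frac12\osc(w)\norm{p-q}_1$ for every $w$. If $p,q$ are positive, Pinsker's inequality in both directions gives $\norm{p-q}_1^2\le\inr{\log(p\oslash q),p-q}$, so
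\begin{equation}\label{eq:tv}
\norm{p-q}_1\le\tfrac12\osc\log(p\oslash q).
\end{equation}
If $P=B(u,v)$ has mass one and errors $f,g$, then
\begin{equation}\label{eq:sym}
\begin{split}
G(P)+\KL(P\|P^\star)&=\inr{f,r(P)-\mu}+\inr{g,c(P)-\nu}\\
&\le\tfrac12\osc(f)\norm{r(P)-\mu}_1+\tfrac12\osc(g)\norm{c(P)-\nu}_1.
\end{split}
\end{equation}

The function $\psi(x)=e^{-|x|}-1+|x|$ is even, convex and increasing in $|x|$. It satisfies $\psi\le\phi$ and
\begin{equation}\label{eq:psi}
|x|\wedge x^2\lesssim\psi(x)\le|x|\wedge\frac{x^2}2,\qquad \psi(x\pm y)\le2\psi(x)+2\psi(y).
\end{equation}
For the last inequality, note that $\psi'(2x)\le2\psi'(x)$ for $x\ge0$. This gives $\psi(2x)\le4\psi(x)$, and convexity finishes the argument.

\subsection{Proof of Lemma~\ref{lem:kkt}}

Set $x=\kappa e^u/\varepsilon$ and $y=e^v/(\varepsilon\kappa)$. Then $B(u,v)=\Delta(x)Q\Delta(y)$, and the constraints become $\log x,\log y\ge0$. On this orthant the exponential terms dominate the linear ones, so a minimizer exists. The matrix $B(u,v)$ is the same at all minimizers, by strict convexity of the exponential. The objective is convex with partial derivatives $r_i(P)-\kappa\mu_i$ and $c_j(P)-\nu_j/\kappa$. The stated conditions are its necessary and sufficient optimality conditions.

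We have $\xi=\varepsilon^2/\kappa$, so $\mu_i/r_i(K)\le\xi$ means $r_i(Q)\ge\kappa\mu_i$. In that case $x_i>1$ would give $r_i(P)>r_i(Q)\ge\kappa\mu_i$, a contradiction. Columns are symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}

Subtract $\max_Af$ from $u^0$ on each $A$, and $\max_{A'}g$ from $v^0$ on each $A'$. This gives a point of $\mathcal L$ whose errors $\hat f,\hat g$ are nonpositive. By~\eqref{eq:psi},
\[
\phi(\hat f_i+\hat g_j)=\psi(\hat f_i+\hat g_j)\le2\psi(\hat f_i)+2\psi(\hat g_j).
\]
Sum against $P^\star$ and use~\eqref{eq:gap}. Since $\Pmg$ minimizes $G$ on $\mathcal L$, this proves~\eqref{eq:local}.

The vector $r=r(\Pmg)$ equals $\mu$ outside $S$ and satisfies $r(S)=\mu(S)$. Apply Pinsker's inequality to the normalized restrictions to $S$, and then the data processing inequality:
\[
\norm{r-\mu}_1^2\le2\mu(S)\KL(\mu\|r)\le2\mu(S)\KL(P^\star\|\Pmg)=2\mu(S)G(\Pmg).
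\]
This also holds if $S$ is empty. The column analogue and the Cauchy--Schwarz inequality give~\eqref{eq:VG}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $S,S'$ be as in Lemma~\ref{lem:merge}. If $n_b=n$, then $S$ is empty. Otherwise $\mu(S)\le(n-n_b+1)/n\le2s$. In both cases $\mu(S)\le2s$, and likewise $\nu(S')\le2t$.

\paragraph{Marginals.} Write $\Pmg=\Delta(a)K\Delta(b)$ and $w=\nu\oslash b$. We claim that $\osc\log w\le2D$.

All entries of $K^\top a$ lie in the interval $Z=[\norm{a}_1,L\norm{a}_1]$. For $j\notin S'$, the column constraint gives $w_j=(K^\top a)_j\in Z$. This proves the claim if $S'$ is empty. Otherwise, $w$ is proportional to $K^\top\mu$ on $S'$, so the interval $Z'=[\min_{S'}w,\max_{S'}w]$ has logarithmic length at most $D$. The constraint for the group $S'$ reads
\[
\sum_{j\in S'}b_jw_j=\sum_{j\in S'}b_j(K^\top a)_j.
\]
Dividing by $b(S')$ shows that $Z'$ meets $Z$, and the claim follows.

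The row violation vanishes outside $S$. On $S$, the vector $r(\Pmg)\oslash\mu$ is proportional to $Kb\oslash K\nu$. By~\eqref{eq:birk}, its logarithm has oscillation at most $2D\tanh(D/2)\le D^2$ there. The vectors $r(\Pmg)$ and $\mu$ have the same mass on $S$, so~\eqref{eq:tv} yields
\[
\norm{r(\Pmg)-\mu}_1\le\mu(S)\,(2\wedge D^2/2)\le s\,(4\wedge D^2).
\]
The column bound is symmetric.

\paragraph{Dual gap.} We have $\nu\oslash e^{v^\star}=K^\top e^{u^\star}$, and so $\osc(v^\star-\log\nu)\le D$. The error of $u^0$ is $f=\log(Ke^{v^\star}\oslash K\nu)$. By~\eqref{eq:birk},
\[
\osc(f)\le h:=D\tanh(D/2)\le D\wedge D^2/2,
\]
and symmetrically $\osc(g)\le h$. Now~\eqref{eq:local} and~\eqref{eq:psi} give
\[
G(\Pmg)\le2(\mu(S)+\nu(S'))\psi(h)\le4(s+t)(D\wedge D^4/8).
\]
The bound on $\norm{\Pmg-P^\star}_1$ is Pinsker's inequality. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By symmetry assume $s\ge t$. It suffices to prove the bounds with $s$ in place of $s+t$. We use the standard method of averaging over random instances.

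\paragraph{The instances.} Choose a uniformly random set of $n/2$ rows and call them \emph{tilted}. Call the other rows \emph{flat}. Put
\[
K_{ij}=\begin{cases}
L,& i\text{ tilted},\ j\le m/4,\\
1,& i\text{ tilted},\ j>m/4,\\
1+\Lambda/4,& i\text{ flat}.
\end{cases}
\]
After division by $L$, this is the kernel of a nonnegative cost with $\norm{C}_\infty/\eta=D$. All row sums equal $m(1+\Lambda/4)$, and the column sums do not depend on which rows are tilted. The marginals are uniform. Hence the screening chosen by a static rule is independent of the tilted set.

A group with $k$ rows contains $\lfloor k/2\rfloor\ge(k-1)/2$ disjoint pairs. Given the screening, fix at least $(n-n_b)/2$ disjoint pairs $(i,i')$, each inside one group and ordered so that $u_i^0\le u_{i'}^0$. Then $u_i\le u_{i'}$ throughout $\mathcal L$. Call a pair \emph{bad} if $i$ is tilted and $i'$ is flat. This has probability $n/(4(n-1))\ge1/4$. The number $N$ of bad pairs thus satisfies $N\le n/2$ and $\E N\ge ns/8$. By averaging, we can fix a tilted set for which
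\begin{equation}\label{eq:N}
\E N\ge ns/8,
\end{equation}
the expectation now being over the rule alone.

\paragraph{Marginals.} Take any $(u,v)\in\mathcal L$ and let $P=B(u,v)$. Set
\[
z=\frac{\sum_{j\le m/4}e^{v_j}}{\sum_je^{v_j}},\qquad
\omega=\frac{\Lambda}{4+\Lambda}\ge\frac{1\wedge D}{5}.
\]
The ratio of $(Ke^v)_i$ for a tilted row to $(Ke^v)_{i'}$ for a flat row is
\[
\lambda(z)=\frac{1+z\Lambda}{1+\Lambda/4}=1-(1-4z)\omega.
\]
Let $\hat P=\Delta(\mu\oslash r(P))P$. Its mass on the first $m/4$ columns is
\[
F(z)=\frac12\Big(z+\frac{Lz}{1+z\Lambda}\Big)=z+\frac{z(1-z)\Lambda}{2(1+z\Lambda)},
\]
which is increasing in $z$. Since $\norm{\hat P-P}_1=\norm{r(P)-\mu}_1$ and $\hat P$ has mass one,
\[
V(P)\ge\norm{c(\hat P)-\nu}_1\ge2|F(z)-1/4|.
\]
Let $z_0=\frac14-\frac\omega8\in[\frac18,\frac14]$. Then $z_0(1-z_0)\ge7/64$ and $\Lambda/(1+z_0\Lambda)\ge4\omega$. Therefore
\[
F(z_0)-\frac14\ge-\frac\omega8+\frac{7\omega}{32}=\frac{3\omega}{32},\qquad
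\lambda_0:=\lambda(z_0)=1-\frac{\omega^2}{2}.
\]

If $z\ge z_0$, then $V(P)\ge3\omega/16\ge3\omega^2N/(8n)$. If $z<z_0$, every bad pair has $r_i(P)\le\lambda_0r_{i'}(P)$, and so
\[
\Big|r_i(P)-\frac1n\Big|+\Big|r_{i'}(P)-\frac1n\Big|
\ge\Big(\frac1n-r_i(P)\Big)+\lambda_0\Big(r_{i'}(P)-\frac1n\Big)\ge\frac{\omega^2}{2n}.
\]
In both cases $V(P)\ge3\omega^2N/(8n)$. This holds on all of $\mathcal L$, so~\eqref{eq:N} gives $\E\inf_{\mathcal L}V\ge3\omega^2s/64$.

\paragraph{Dual gap.} Let $z^\star$ be the value of $z$ at $v^\star$. Then $F(z^\star)=1/4$, so $z^\star<z_0$. The two nonnegative fractions averaged in $F(z^\star)$ are each at most $1/2$. This has two consequences.

First, $Lz^\star/(1+z^\star\Lambda)\le1/2$ gives $z^\star\Lambda\le1$, and hence $\lambda(z^\star)\le8/L$. Together with $\lambda(z^\star)\le\lambda_0$, this yields
\[
h^\star:=-\log\lambda(z^\star)\ge\frac{\omega^2}{2}\vee(D-\log8)\gtrsim D\wedge D^2.
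\]
Second, every row of $P^\star$ puts at least half of its mass on the last $3m/4$ columns. These columns of $P^\star$ are identical, so $P^\star_{ij}\ge2/(3nm)$ for $j>m/4$.

For a bad pair, equality of the row sums of $P^\star$ gives $u_i^\star-u_{i'}^\star=h^\star$. The errors of any point of $\mathcal L$ therefore satisfy $f_i-f_{i'}\le-h^\star$. By~\eqref{eq:psi}, for every $j$,
\[
\phi(f_i+g_j)+\phi(f_{i'}+g_j)\ge\psi(f_i+g_j)+\psi(f_{i'}+g_j)\ge\tfrac12\psi(h^\star).
\]
Summing~\eqref{eq:gap} over the bad pairs and over $j>m/4$ gives $G(P)\ge N\psi(h^\star)/(4n)$. By~\eqref{eq:N},
\[
\E\inf_{\mathcal L}G\ge\frac{s}{32}\,\psi(h^\star)\gtrsim s\,(D\wedge D^4).
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sk}}

Write $P=\Psc=B(u,v)$, $r=r(P)$ and $c=c(P)$, and let $f,g$ be the errors of $(u,v)$.

\paragraph{Part (i): marginals.} Lemma~\ref{lem:kkt} gives $r\ge\kappa\mu$ and $c\ge\nu/\kappa$, so $M\ge\kappa\vee\kappa^{-1}$. Comparing total masses gives $V(P)\ge2(M-1)$. For the upper bound assume $\kappa\ge1$, by symmetry. Then $\norm{r-\mu}_1=M-1$, and
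\[
\norm{c-\nu}_1\le(M-\kappa^{-1})+(1-\kappa^{-1})=M-1+2(1-\kappa^{-1})\le3(M-1),
\]
because $1-\kappa^{-1}\le\kappa-1\le M-1$.

\paragraph{Part (i): dual gap.} Jensen's inequality under $P^\star$ gives $\inr{f,\mu}+\inr{g,\nu}\le\log M$. With~\eqref{eq:gap}, this is the lower bound.

For the upper bound, let $\alpha=\kappa\mu\oslash r$ and $\beta=\nu\oslash(\kappa c)$, whose entries lie in $(0,1]$. Put $\tilde P=\Delta(\alpha)P\Delta(\beta)$ and $\tilde M=\norm{\tilde P}_1$. The errors of $\tilde P$ are $\tilde f=f+\log\alpha\le f$ and $\tilde g=g+\log\beta\le g$. Since $e^{\tilde f}=\kappa\,Ke^{v^\star}\oslash Ke^v$, inequality~\eqref{eq:birk} gives $\osc(\tilde f)\le2D$. Similarly $\osc(\tilde g)\le2D$.

We need two lower bounds on $\tilde M$. From $\alpha_i\beta_j\ge\alpha_i+\beta_j-1$ we get $\tilde M\ge\kappa+\kappa^{-1}-M\ge2-M$. From $r_ic_j=\sum_{kl}P_{il}P_{kj}\le e^{2D}P_{ij}M$ we get
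\[
\tilde M=\sum_{ij}\mu_i\nu_j\frac{P_{ij}}{r_ic_j}\ge\frac{e^{-2D}}{M}.
\]
Use the first bound when $M\le3/2$ and the second otherwise. In both cases
\begin{equation}\label{eq:Mt}
-\log\tilde M\le(2+4D)(M-1).
\end{equation}

Next, $r(\tilde P)\le\kappa\mu$. Hence $\tilde M\le\kappa$ and
\[
\tfrac12\norm{r(\tilde P)/\tilde M-\mu}_1=\sum_i\big(r_i(\tilde P)/\tilde M-\mu_i\big)_+
\le\sum_ir_i(\tilde P)\Big(\frac1{\tilde M}-\frac1\kappa\Big)=1-\frac{\tilde M}{\kappa}.
\]
The column analogue is $1-\kappa\tilde M$. These two quantities sum to at most $2(1-\tilde M)\le2(M-1)$. By~\eqref{eq:gap} and~\eqref{eq:sym},
\[
\log\tilde M-\inr{\tilde f,\mu}-\inr{\tilde g,\nu}=G(\tilde P/\tilde M)\le4D(M-1).
\]
Finally, $G(P)\le M-1-\inr{\tilde f,\mu}-\inr{\tilde g,\nu}$. Combining this with the last display and~\eqref{eq:Mt} gives $G(P)\le(3+8D)(M-1)$.

\paragraph{Part (ii).} Since $P\ge Q$, we have $r_i\ge r_i(Q)\vee\kappa\mu_i$. Summing gives $M\ge\norm{Q}_1+d_\mu$, and likewise for $d_\nu$.

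The nonnegative matrix $P-Q$ is supported on the rows with $x_i>1$ and the columns with $y_j>1$. Their constraints are tight, so
\[
M-\norm{Q}_1\le\sum_{i:\,x_i>1}(\kappa\mu_i-r_i(Q))+\sum_{j:\,y_j>1}(\nu_j/\kappa-c_j(Q))\le d_\mu+d_\nu.
\]

Let $I=\{i:r_i(Q)\le\kappa\mu_i\}$ and $J=\{j:c_j(Q)\le\nu_j/\kappa\}$. Then $|I|\ge n_b$, $|J|\ge m_b$, and
\begin{equation}\label{eq:block}
\begin{split}
\norm{Q}_1+d_\mu+d_\nu&=\kappa\mu(I)+\kappa^{-1}\nu(J)+Q(I^c\times J^c)-Q(I\times J)\\
&\le\kappa+\kappa^{-1}+nm\varepsilon^2\,stL.
\end{split}
\end{equation}
Sum the defining inequalities of $I$ and $J$, and use $K\ge1$. This gives $\varepsilon^2mn_b\le\kappa$ and $\varepsilon^2nm_b\le\kappa^{-1}$. Multiplying them shows that $nm\varepsilon^2\le((1-s)(1-t))^{-1/2}$, which proves~(ii).

\paragraph{Part (iii): lower bounds.} Let $\bar r$ be the $n_b$-th smallest row mean of $K$, and $\bar c$ the $m_b$-th smallest column mean. For uniform marginals,
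\[
\kappa^2=\bar r/\bar c,\qquad nm\varepsilon^2=(\bar r\bar c)^{-1/2},\qquad 1\le\bar r,\bar c\le L.
\]
Put $s_1=s+1/n$. Consider three kernels, each equal to $L$ on the indicated set and to $1$ elsewhere.
\begin{itemize}
\item On $m-m_b$ full columns: $\bar r=1+t\Lambda$ and $\bar c=1$, so $\kappa^2=1+t\Lambda$.
\item On $n-n_b+1$ full rows: $\bar r=L$ and $\bar c=1+s_1\Lambda$, so $\kappa^2=L/(1+s_1\Lambda)$.
\item On an $(n-n_b)\times(m-m_b)$ block: $\bar r=\bar c=1$, so $\norm{Q}_1=1+st\Lambda$.
\end{itemize}
Exchanging the roles of rows and columns gives the same formulas for $\kappa^{-2}$, with $s$ in place of $t$ and $t+1/m$ in place of $s_1$. Since $M\ge\kappa\vee\kappa^{-1}\vee\norm{Q}_1$, part~(i) yields $\sup V(\Psc)\ge2W$.

If $s\ge1/4$, then $(1+W)^2\ge1+\Lambda/4$. Otherwise $\theta\le3/4$, because $n\ge2$, and then $(1+W)^2\ge1+\Lambda/(4+3\Lambda)$. In both cases $W\gtrsim1\wedge D$.

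\paragraph{Part (iii): upper bound.} Suppose first that $D\le1$. The numbers $\kappa$, $\kappa^{-1}$ and $nmQ_{ij}$ lie in $[1/L,L]$. Hence $\norm{Q}_1\le L$ and $d_\mu,d_\nu\le L-1/L$. By~(ii), $M-1\lesssim D\lesssim W$.

Now let $D>1$. Choose $ns_1$ rows with mean at least $\bar r$, and $m_b$ columns with mean at most $\bar c$. The chosen rows have total at least $nms_1\bar r$. Of this total, at most $nm\bar c$ lies in the chosen columns and at most $nms_1tL$ lies in the others. Since $\bar c\ge1$, it follows that $\kappa^2\le1/s_1+tL$. Also $\kappa^2\le L$, so
\[
\kappa^2\le\Big(L\wedge\frac1{s_1}\Big)+tL\le\frac{2L}{1+s_1\Lambda}+1+t\Lambda\le3(1+W)^2.
\]
The same bound holds for $\kappa^{-2}$. Moreover $nm\varepsilon^2\le1$ and $stL\le1+st\Lambda\le1+W$. By~\eqref{eq:block}, $M\le(2\sqrt3+1)(1+W)\lesssim W$, since here $W\gtrsim1$. In both cases part~(i) gives $V(\Psc)\lesssim W$. \qed

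\subsection{Proof of Theorem~\ref{thm:pair}}

\paragraph{The warm start.} This paragraph follows the argument of~\cite{awr,dgk}, and is included to fix the constants. Put $G_l=G(P_l)$ and $V_l=V(P_l)$. The initial error $\log\nu-v^\star$ has oscillation at most $D$. By~\eqref{eq:birk}, so do the errors of all iterates. Hence~\eqref{eq:sym} gives
\begin{equation}\label{eq:warm}
G_l+\KL(P_l\|P^\star)\le DV_l/2.
\end{equation}
We have $\norm{P_{l+1}-P_l}_1=V_l$, and the marginal that $P_{l+1}$ may violate is exact for $P_l$. Thus $V_{l+1}\le V_l$.

The decrement $G_l-G_{l+1}$ equals $\KL(\nu\|c(P_l))$ for odd $l$ and $\KL(\mu\|r(P_l))$ for even $l$. Therefore
\[
G_l-G_{l+1}\ge V_l^2/2\ge2G_l^2/D^2.
\]
This implies $G_1\le D^2/2$, and $1/G_{l+1}\ge1/G_l+2/D^2$ whenever $G_{l+1}>0$. So $G_l\le D^2/(2l)$. Summing the decrements over $T\le l\le2T-1$ gives $T\rho_T^2/2\le D^2/(2T)$, that is,
\[
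\rho_T\le D/T.
\]

\paragraph{Dual gap.} If $\sigma>1/8$, we use that $(u^0,v^0)\in\mathcal L$. By~\eqref{eq:warm},
\[
G(\Pmg)\le G(P'')\le D\rho_T/2\le4\sigma D\rho_T.
\]

Assume now that $\sigma\le1/8$, and let $f$ be the error of $u^0$. Passing from $P'$ to $P''$ does not change $u$, so $P'_{ij}=P^\star_{ij}e^{f_i+g'_j}$ for some $g'$. Both $P'$ and $P^\star$ have mass one, and therefore
\[
\KL(P'\|P^\star)=\sum_{ij}P'_{ij}\,\phi(-f_i-g'_j)\ge\sum_{ij}P'_{ij}\,\psi(f_i+g'_j).
\]
In a row draw, both $(i,j)$ and $(i',j)$ have law $P'$. By~\eqref{eq:psi} and~\eqref{eq:warm},
\begin{equation}\label{eq:draw}
\E\,\psi(f_i-f_{i'})\le2\,\E\,\psi(f_i+g'_j)+2\,\E\,\psi(f_{i'}+g'_j)\le4\KL(P'\|P^\star)\le2D\rho_T.
\end{equation}

Let $k=n-n_b$. At every stage, the rows already paired have mass at most $2k\norm{\mu}_\infty$. Each of $i$ and $i'$ has law $\mu$. Given the past, a draw is thus accepted with probability at least
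\[
1-\chi_\mu-4k\norm{\mu}_\infty\ge(1-\chi_\mu)/2,
\]
where we used $\sigma\le1/8$. Given the past, the next accepted pair has the law of a draw conditioned on acceptance. By~\eqref{eq:draw}, it satisfies $\E\,\psi(f_i-f_{i'})\le4D\rho_T/(1-\chi_\mu)$.

A row pair contributes at most $2\norm{\mu}_\infty\psi(f_i-f_{i'})$ to~\eqref{eq:local}. The expected contribution of all row groups is therefore at most $8k\norm{\mu}_\infty D\rho_T/(1-\chi_\mu)$. The same argument applies to the columns, using $P''$ and $V_{2T}\le\rho_T$. Adding the two contributions gives $\E\,G(\Pmg)\le8\sigma D\rho_T$.

The expected number of row draws is at most $2k/(1-\chi_\mu)\le1/(4\norm{\mu}_\infty)\le n/4$. Likewise, that of column draws is at most $m/4$.

\paragraph{Marginals.} In both branches of the algorithm, $|S|\le2(n-n_b)$ and $|S'|\le2(m-m_b)$. Hence $\mu(S)+\nu(S')\le2\sigma$. By~\eqref{eq:VG} and Jensen's inequality,
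\[
\E\,V(\Pmg)\le2\sqrt{2\sigma\,\E\,G(\Pmg)}\le8\sigma\sqrt{D\rho_T}.
\]
Substituting $\rho_T\le D/T$ completes the proof. \qed

\end{document}
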